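# CapFus: A Square-Root Speedup Limit for Synchronized Most-Dissimilar Layer Exchange on Gaussian Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Federated Learning (DFL) aims for linear speedup: $N$ clients should reduce gradient noise as a mini-batch of size $N$ does. DecFus (Yang et al., 2026) lets clients copy layers from their most dissimilar neighbors and is claimed to keep the usual decentralized rate. We show that this partner rule costs a square root. We consider layer-separable quadratics with IID data and Gaussian gradient noise, using Euclidean distance or the large-norm limit of cosine similarity. Clients follow a common, data-independent schedule in which every round is an isolated exchange with probability bounded below. On the complete graph, the speedup is then at most $N^{1/2+o(1)}$ for every positive definite Hessian and noise covariance, every layer dimension $d\ge2$, and all deterministic step sizes. Wide isotropic layers attain this exponent when exchanges are never consecutive. In that setting, we also determine the optimal trade-off between exploration and speedup over all partner rules. A capped rule, CapFus, attains it up to an additive constant in exploration. Asymptotically maximal exploration permits speedup $N^{2/3}$, and no larger exponent.

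## 1. Introduction

DFL replaces the central server by communication between neighbors. Its basic statistical guarantee is linear speedup (Lian et al., 2017). The standard proof uses doubly stochastic aggregation, which gives equal weight to the noise of every client.

DecFus (Yang et al., 2026) drops double stochasticity to explore more. A client averages some layers and copies the others, choosing its most dissimilar neighbor with probability $\gamma$. Theorem 5.8 of that paper bounds the disagreement between clients, and its Remark 5 infers a rate similar to that of Lian et al. The accompanying descent inequality (32) treats the client mean as unchanged by fusion. Copying does change the mean, and the choice of whom to copy depends on the noise being copied.

We determine the cost of this dependence on layer-separable Gaussian quadratics. We keep the partner rule of DecFus but replace its similarity-based grouping by a synchronized schedule with exact averaging. The original grouping can leave a layer unaveraged throughout training (Remark 3). Our contributions are as follows.

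- **A Lower Bound on Every Instance:** On a $\Delta$-regular graph, one exchange from consensus multiplies the noise variance of the client mean by at least $\Delta^{1/2-o(1)}$ in every direction. This holds uniformly over dimensions $d\ge2$ and nondegenerate covariances. On the complete graph, isolated exchanges at a constant rate therefore limit the speedup to $N^{1/2+o(1)}$.
- **A Matching Example:** For wide isotropic layers without consecutive exchanges, the speedup on the complete graph is $\Theta(\sqrt N\log^{1/4}N)$, with an explicit constant.
- **The Optimal Improvement:** In the same example, we bound the exploration of every partner rule in terms of its speedup. CapFus meets the bound up to an additive constant.

## 2. Preliminaries and Related Work

There are $N$ clients on a connected $\Delta$-regular graph, and $\mathcal G_i$ consists of client $i$ and its neighbors. We follow one layer $\theta_i\in\mathbb R^d$. Each round $t=1,\dots,T$ has two steps.

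- *Local training:* $\theta_i^{t-1/2}=\theta_i^{t-1}-\eta_t(\nabla f(\theta_i^{t-1})-\xi_i^t)$, where $\xi_i^t$ is gradient noise.
- *Fusion:* $\theta_i^t=\sum_jv_{ij}^t\theta_j^{t-1/2}$ for a row-stochastic matrix $V^t$. In an exchange, client $i$ copies a single client $J(i)$.

Let $F(i)$ be the most dissimilar neighbor of $i$. DecFus takes $J(i)=F(i)$ with probability $\gamma$, and otherwise draws uniformly from $\mathcal G_i\setminus\{F(i)\}$. We assume $\gamma>1/(\Delta+1)$. Equivalently, each client independently makes the *greedy* choice $F(i)$ with probability

$$\beta=\frac{\gamma(\Delta+1)-1}{\Delta},$$

and otherwise draws uniformly from $\mathcal G_i$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 2.1. Related Work

Linear speedup can survive without double stochasticity. Liang et al. (2025) obtain it for a fixed row-stochastic matrix by correcting its weights. Frasca & Hendrickx (2013) bound the error of state-independent random averaging that preserves the mean in expectation. Verma et al. (2022) prove convergence when clients contact their most dissimilar neighbor, but their updates are doubly stochastic.

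Recent negative results construct particular networks (Wang et al., 2026) or noise distributions (Zhang et al., 2026) on which other decentralized methods lose linear speedup. Our bound holds on every instance of the Gaussian quadratic class.

The mechanism is *hubness*, the concentration of high-dimensional neighbor relations on a few points (Newman et al., 1983; Radovanović et al., 2010). The Gaussian limit of pairwise distances comes from that literature. The integral behind our matching example is essentially that of de Klerk et al. (2004). Our trade-off uses entropy bounds on selection bias, as in Russo & Zou (2016), and greedy Gaussian assignment, as in Mordant & Segers (2021). Recombining layers by permutations is due to Hu et al. (2024).

## 3. Motivation

After one local step from consensus, client $i$ ranks its neighbors in Euclidean distance by

$$\|\xi_j\|^2-2\langle\xi_i,\xi_j\rangle.$$

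The first term is the same for everyone who considers $j$. A client with unusually large noise is therefore copied many times, and later averaging does not undo this. Two questions follow.

- Can some noise geometry make this effect harmless?
- How much dissimilarity can another rule obtain at a given speedup?

For the first question, counting copies is insufficient, because heavily copied vectors might cancel. We rule out cancellation by Gaussian integration by parts. For the second, a rule can profit from the inner product while spreading its copies evenly, but profiting from the norm requires concentration. This suggests capping the number of copies.

## 4. Methodology

### 4.1. Synchronized Layer Grouping

In each round, either all clients exchange the layer or all replace it by the exact client mean. Exact averaging takes one step on the complete graph and is an idealization on other graphs. The schedule may be random, but is independent of the noise and the partner draws.

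An exchange round is *isolated* if neither adjacent round is an exchange. Set

$$p=\min_t\Pr(\text{round }t\text{ is an isolated exchange}).$$

Independent grouping with exchange probability $\tau$ has $p\ge\tau(1-\tau)^2$. A schedule is *spaced* if exchanges are never consecutive and each round is an exchange with probability $\tau$. For example, one may exchange every fourth round with a uniformly random phase.

### 4.2. Dissimilarity

We measure dissimilarity by $\|P(\theta_i-\theta_j)\|$, where $P=I$ or $P=I-ee^\top$ for a unit vector $e$. The first choice is the Euclidean variant in Table 3 of Yang et al. The second is the limit of cosine similarity for layers of large norm, since

$$CS(\lambda e+x,\lambda e+x')=1-\frac{\|P(x-x')\|^2+o(1)}{2\lambda^2}\qquad(\lambda\to\infty).\tag{1}$$

### 4.3. Capped Layer-wise Fusion (CapFus)

Let $c_j=|J^{-1}(j)|$ be the number of copies of client $j$. On the complete graph, CapFus with integer cap $K$ chooses $J$ to maximize

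$$\sum_i\|P(\theta_i^{t-1/2}-\theta_{J(i)}^{t-1/2})\|^2\quad\text{subject to }J(i)\ne i,\quad c_j\le K.$$

This is a capacitated assignment problem. Every client already receives all the layers, so with a fixed tie-breaking rule all clients compute the same solution.

## 5. Convergence Analysis

**Assumption 5.1** (Quadratic Objective). All clients have the same loss, which is a sum over layers. The term for our layer is $f(\theta)=\frac12(\theta-\theta^*)^\top A(\theta-\theta^*)$, with $A\succ0$ and $d\ge2$. The common initial point $\theta^0$ and the step sizes $\eta_t>0$ are deterministic.

**Assumption 5.2** (Gaussian Noise). The noise is independent across clients, rounds and layers, and $\xi_i^t\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

These assumptions and Sections 4.1–4.2 apply to all results below. They imply Assumptions 5.1–5.3 of Yang et al., with no data heterogeneity.

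Put $\Phi_0=\prod_t(I-\eta_tA)$ and $\Phi_t=\eta_t\prod_{s>t}(I-\eta_sA)$. With the same steps, SGD with batch size $B$ has expected loss

$$\mathcal E(B)=\tfrac12\|A^{1/2}\Phi_0(\theta^0-\theta^*)\|^2+\frac1{2B}\sum_{t=1}^T\operatorname{tr}(A\Phi_t\Sigma\Phi_t^\top).$$

The *speedup* $S$ is defined by $\mathbb Ef(\bar\theta^T)=\mathcal E(S)$, where $\bar\theta^T$ is the client mean. By convexity, the average loss of the individual clients is no smaller.

For one exchange round started from consensus, write $\zeta=\frac1N\sum_i\xi_{J(i)}$.

**Proposition 5.3.** *Use the DecFus partner rule. If $p>0$ and $N\operatorname{Cov}(\zeta)\succeq H\Sigma$ for some $H>0$, then $S\le N/(pH)$. If $A=\Sigma=I$ and the schedule is spaced, then*

$$S=\frac{N}{1-\tau+\tau N\,\mathbb E\|\zeta\|^2/d}.$$

**Lemma 5.4** (Noise Amplification). *There are absolute constants $C,\Delta_0$ such that, for $\Delta\ge\Delta_0$, the DecFus partner rule satisfies*

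$$N\operatorname{Cov}(\zeta)\succeq\beta^2\sqrt\Delta\,e^{-C\sqrt{\log\Delta}}\;\Sigma.\tag{2}$$

Together these give the main lower bound.

**Theorem 5.5** (Speedup Limit). *Let $\Delta\ge\Delta_0$ and $p>0$. For every $d,A,\Sigma,T$ and step-size sequence allowed above, the DecFus partner rule has*

$$S\le\frac{N\,e^{C\sqrt{\log\Delta}}}{p\beta^2\sqrt\Delta}.$$

*On the complete graph with $p$ and $\gamma$ fixed, $S\le N^{1/2+o(1)}$.*

**Theorem 5.6** (Sharpness). *Let $A=\Sigma=I$, fix $\gamma\in(0,1]$, and use a spaced schedule. The DecFus partner rule has $\lim_{d\to\infty}S=N/(1-\tau+\tau H)$, where*

$$H=(1+o(1))\,\frac{3\,\Gamma(3/4)^2}{\sqrt8\,(4\pi)^{1/4}}\cdot\frac{\gamma^2\sqrt\Delta}{(\log\Delta)^{1/4}}$$

*as $\Delta\to\infty$, uniformly over $\Delta$-regular graphs.*

**Remark 1.** In an isolated exchange, $\mathbb EV^t$ is doubly stochastic and $\mathbb E\zeta=0$, by symmetry. The loss comes entirely from variance. Uniform partner choice ($\beta=0$) gives $N\operatorname{Cov}(\zeta)\preceq2\Sigma$.

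**Remark 2.** The results transfer to cosine similarity by taking $\theta^*=\lambda e$ and letting $\lambda\to\infty$ first, with $\theta^0-\theta^*$ fixed. Ties have probability zero, so by (1) all $T$ rounds eventually make the same choices as the projected rule. Expected losses then converge by dominated convergence.

**Remark 3.** The original grouping always exchanges a client's least similar layer. Give one layer norm $\lambda$ and the others norm $\lambda^2$. By (1), with probability tending to one, that layer is never averaged in $T$ rounds. For $A=\Sigma=I$, each client's own loss per coordinate on a never-averaged layer is asymptotically that of batch size one as $d\to\infty$ (Appendix A.2).

We now allow any partner rule. Take the complete graph, $A=\Sigma=I$, a spaced schedule and $\|\theta^0-\theta^*\|^2=O(d)$. A rule may use all the noise vectors of the current round and additional randomness, and is applied in every exchange round.

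With $n=\operatorname{rank}P$, the standardized dissimilarities $(\|P(\xi_i-\xi_j)\|^2-2n)/\sqrt{6n}$ converge jointly, as $d\to\infty$, to

$$Z_{ij}=\frac{a_i+a_j+\sqrt2\,g_{ij}}{\sqrt3},\qquad i\ne j.\tag{3}$$

Here the $a_i$ and the $g_{ij}=g_{ji}$ are independent standard normals. Set $Z_{ii}=0$, which generously credits a self-copy with average dissimilarity. For any $J$ jointly distributed with this array, define the *load* and the *exploration gain* by

$$H=\frac1N\,\mathbb E\sum_jc_j^2,\qquad G=\frac1N\,\mathbb E\sum_iZ_{iJ(i)}.$$

Every sequence of rules has subsequential limits of this form, with limiting speedup $N/(1-\tau+\tau H)$ (Appendix A.2). The gain is a centered, scaled, mean-square version of the aggregation shift by which Yang et al. measure exploration.

**Theorem 5.7** (Optimal Trade-off). *In this wide-layer limit, let $1\le K\le N^{1/3}$ and*

$$\Psi(K)=\frac{\sqrt{2\log K}+2\sqrt{\log(N/K)}}{\sqrt3}.$$

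1. *Every rule with $H\le K$ has $G\le\Psi(K)+C$. Regardless of load, $G\le\Psi(N^{1/3})+C=\sqrt{2\log N}+C$.*
2. *For even $N$ and integer $K$, CapFus has $H\le K$ and $G\ge\Psi(K)-C$.*
3. *The DecFus partner rule has $G=\beta\sqrt{2\log N}+O(1)$.*

## 6. Performance Comparison

Table 1 collects the consequences of Theorems 5.6 and 5.7 for fixed $\tau$. Its entries are proved asymptotics, and no experiments were run.

*Table 1.* Wide isotropic layers on the complete graph, with a spaced schedule.

| Partner rule | Limit of $G/\sqrt{2\log N}$ | Speedup |
|---|---|---|
| DecFus, default $\gamma=0.4$ | $0.4$ | $\Theta(\sqrt N\log^{1/4}N)$ |
| DecFus, $\gamma=1$ | $1$ | $\Theta(\sqrt N\log^{1/4}N)$ |
| CapFus, $K=1$ | $\sqrt{2/3}\approx0.816$ | $N$ |
| CapFus, $K=\lfloor N^{1/3}\rfloor$ | $1$ | $N^{2/3+o(1)}$ |

More generally, for $s\in[2/3,1]$, the largest fraction of the maximal gain compatible with speedup $N^{s-o(1)}$ is

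$$\sqrt{(1-s)/3}+\sqrt{2s/3}.$$

No fixed $\gamma>0$ puts the DecFus rule on this frontier.

## 7. Conclusion

On Gaussian quadratics over the complete graph, synchronized isolated exchanges with the most dissimilar neighbor limit the speedup to $N^{1/2+o(1)}$, whatever the noise covariance. For wide isotropic layers, capping copies gives the best possible improvement. The lower bound is asymptotic, and its constants are not optimized. It does not cover client-specific grouping, inexact averaging, or schedules consisting only of longer exchange runs. It also does not measure any benefit of exploration on nonconvex losses.

## References

- de Klerk, E., Pasechnik, D., and Warners, J. On approximate graph colouring and MAX-k-CUT algorithms based on the θ-function. *J. Combinatorial Optimization*, 2004.
- Frasca, P. and Hendrickx, J. On the mean square error of randomized averaging algorithms. *Automatica*, 2013.
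- Hu, M. et al. Is aggregation the only choice? Federated learning via layer-wise model recombination. *KDD*, 2024.
- Lian, X. et al. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.
- Liang, L., Chen, X., Luo, G., and Yuan, K. Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks. *ICML*, 2025.
- Mordant, G. and Segers, J. Maxima and near-maxima of a Gaussian random assignment field. *Statistics & Probability Letters*, 2021.
- Newman, C., Rinott, Y., and Tversky, A. Nearest neighbors and Voronoi regions in certain point processes. *Advances in Applied Probability*, 1983.
- Radovanović, M., Nanopoulos, A., and Ivanović, M. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 2010.
- Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
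- Verma, A., Vasconcelos, M., Mitra, U., and Touri, B. Maximal dissent: A state-dependent way to agree in distributed convex optimization. arXiv:2205.00647, 2022.
- Wang, F., He, Y., Alghunaim, S., and Yuan, K. On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422, 2026.
- Yang, L. et al. DecFus: Decentralized layer-wise fusion with dynamic exploration and exploitation. *ICML*, 2026.
- Zhang, H., Kong, B., Geng, J., and Huang, Z. SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980, 2026.

# A. Appendix

## A.1. Proof of Theorem 5.5

### A.1.1. The Idea of the Proof

Averaging rounds split training into independent blocks, so it suffices to study one exchange. Lemma A.1 shows that a client wins the comparisons of two independent observers with probability at least $\Delta^{-3/2-o(1)}$. Independent wins would give $\Delta^{-2}$. Lemma A.2 converts these shared wins into variance in each coordinate.

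### A.1.2. Proof of Proposition 5.3

Let $\pi^t=N^{-1}\mathbf 1^\top V^T\cdots V^t$. Since all clients share $A$,

$$\bar\theta^T-\theta^*=\Phi_0(\theta^0-\theta^*)+\sum_t\Phi_t\sum_j\pi_j^t\xi_j^t.\tag{4}$$

Condition on the schedule, and end a block after each averaging round. Each block starts from consensus. Its choices and its weights $\pi^t$ therefore depend only on its own noise and partner draws, so the blocks contribute independently to (4).

Negating a block's noise preserves all its distances and choices. Each contribution thus has mean zero, and the covariances add.

An averaging round contributes covariance $\Phi_t\Sigma\Phi_t^\top/N$, independently of the rest of its block. An isolated exchange contributes $\Phi_t\operatorname{Cov}(\zeta)\Phi_t^\top$. Keeping only the latter terms and averaging over the schedule gives $\mathbb Ef(\bar\theta^T)\ge\mathcal E(N/(pH))$. A spaced schedule has only these two kinds of round, which gives the stated equality. ∎

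### A.1.3. Proof of Lemma 5.4

Let $s_1,\dots,s_n$ be the positive eigenvalues of $P\Sigma P$. In the corresponding eigenbasis, $P\xi_j$ has coordinates $\sqrt{s_r}\,y_{j,r}$, where $y_j\sim\mathcal N(0,I_n)$. For any $\mu>0$, put $u_r=\mu s_r$ and

$$W(x,y)=\tfrac12\sum_ru_r(y_r^2-2x_ry_r).$$

Then $F(i)$ maximizes $W(y_i,y_j)$ over the neighbors $j$ of $i$.

Let $x,y,Y_1,\dots,Y_{\Delta-1}$ be independent standard Gaussian vectors, and let $M(x)=\max_lW(x,Y_l)$. With $\ell=\log(2\Delta)$ and $\delta=1/20$, define

$$h_k(y)=\mathbf 1\{|y_k|\ge\delta\}\,\Pr\big(W(x,y)\ge M(x)+1,\ |x_k|\ge\delta\ \big|\ y\big).$$

**Lemma A.1.** *There is a $\mu$ with all $u_r<1$ such that, for every $k$,*

$$\mathbb Eh_k(y)^2\ge\Delta^{-3/2}e^{-C\sqrt\ell}.$$

*Proof.* Let $C_1$ be an absolute constant chosen below. Define $m$ by $m-2C_1\sqrt m-1=\ell$, and put $\omega=C_1\sqrt m$. Then $m=\ell+O(\sqrt\ell)$.

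Set $z_r=u_r/(1-u_r)$ and $I(z)=z+z^2-\log(1+z)\ge z^2$. By continuity, we can choose $\mu\in(0,1/\max_r s_r)$ with $\frac12\sum_rI(z_r)=m$. Define

$$q=\tfrac12\sum_ru_r(1+3z_r+z_r^2),\qquad D(x)=\tfrac12\sum_r\frac{z_r^2}{1+z_r}(x_r^2-1).$$

A Gaussian integral gives

$$\log\mathbb E_Ye^{W(x,Y)}=\tfrac12\sum_r\Big[\log(1+z_r)+\frac{z_r^2x_r^2}{1+z_r}\Big]=q-m+D(x).$$

Call $(x,y)$ *good* if $W(x,y)\ge q-\omega$, $D(x)\le\omega$, and $|x_k|,|y_k|\ge\delta$. For a good pair, Markov's inequality gives

$$\Pr\big(W(x,Y_l)\ge q-\omega-1\big)\le e^{-m+2\omega+1}=\frac1{2\Delta}.$$

Hence $y$ wins by a margin of at least one with probability at least $1/2$. For an independent copy $x'$ of $x$,

$$\mathbb Eh_k^2\ge\tfrac14\Pr\big((x,y)\text{ and }(x',y)\text{ are good}\big).\tag{5}$$

We bound this probability by treating two groups of coordinates independently.

*Coordinates with $z_r\ge20$.* Require $x_r,x_r'\in[-1,-\frac12]$ and $y_r\in[z_r+2,z_r+3]$. The probability is at least

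$$e^{-5-(z_r+3)^2/2}\ge e^{-3z_r^2/4}\ge e^{-3I(z_r)/4}.$$

Such a coordinate contributes at least its share of $q$ to both scores, and a nonpositive amount to $D(x)$ and $D(x')$. Its three entries exceed $\delta$ in absolute value.

*Coordinates with $z_r<20$.* Put $b_r=3z_r/4$. Define a product measure $Q$ under which $x_r,x_r',\varepsilon_r$ are independent standard normals and

$$y_r=-b_r(x_r+x_r')+\sqrt{1+2b_r}\,\varepsilon_r.$$

Then

$$\mathbb E_Q(y_r^2-2x_ry_r)=1+4b_r+2b_r^2\ge1+3z_r+z_r^2,$$

and likewise for $x'$. The terms of $D$ still have mean zero.

The log-likelihood ratio of coordinate $r$ is $\frac12(y_r^2-\varepsilon_r^2-\log(1+2b_r))$. Its mean under $Q$ is

$$b_r+b_r^2-\tfrac12\log(1+2b_r)\le\tfrac34I(z_r).\tag{6}$$

To check (6), note that the right side minus the left vanishes at $b=0$ and has derivative

$$\frac{2b}3\Big(1-\frac1{(1+2b)(1+4b/3)}\Big)\ge0.$$

Consider the five sums, over this group, that enter $W(x,y)$, $W(x',y)$, $D(x)$, $D(x')$ and the log-likelihood ratio. Up to a constant, each summand is a Gaussian quadratic form with coefficients $O(z_r)$. Each sum therefore has variance at most $C\sum_rz_r^2\le2Cm$.

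By Chebyshev's inequality, we can fix $C_1$ so that all five sums lie within $\omega$ of their means with $Q$-probability at least $3/4$. If $k$ belongs to this group, also require $|x_k|,|x_k'|,|y_k|\ge\delta$, which fails with $Q$-probability at most $3\delta$. The resulting event has $Q$-probability at least $1/2$. By (6), its original probability is at least

$$\tfrac12\exp\Big(-\tfrac34\sum_{z_r<20}I(z_r)-\omega\Big).$$

The events for the two groups together make both pairs good. Thus (5) gives $\mathbb Eh_k^2\ge\frac18e^{-3m/2-\omega}$, as required. ∎

**Lemma A.2.** *For this $\mu$, let $Y^*$ maximize $W(x,\cdot)$ among $y,Y_1,\dots,Y_{\Delta-1}$. Then*

$$\operatorname{sign}(y_k)\,\mathbb E[Y_k^*\mid y]\ge\delta^3h_k(y).$$

*Proof.* Fix $y$, and assume $y_k>0$ by symmetry. Let $Y'$ be the best of $Y_1,\dots,Y_{\Delta-1}$. Since $\mathbb EY'=0$,

$$\mathbb EY_k^*=\mathbb E\big[(y_k-Y_k')\mathbf 1\{W(x,y)>M(x)\}\big].$$

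For fixed competitors, $\varphi(x)=(W(x,y)-M(x))^+$ is Lipschitz. Almost everywhere,

$$\partial_k\varphi=-u_k(y_k-Y_k')\mathbf 1\{W(x,y)>M(x)\}.$$

Gaussian integration by parts gives $u_k\mathbb EY_k^*=-\mathbb E[x_k\varphi(x)]$.

Write $W(x,y)-M(x)=B-u_kx_ky_k$. Reflecting coordinate $k$ of $x$ and of all competitors preserves both their joint law and $B$. Therefore

$$u_k\mathbb EY_k^*=\tfrac12\mathbb E\Big[|x_k|\big((B+u_k|x_k|y_k)^+-(B-u_k|x_k|y_k)^+\big)\Big].$$

The integrand is nonnegative. On the event defining $h_k$, we have $B+u_k|x_k|y_k\ge1$. There the difference of positive parts is at least $\min(1,2u_k|x_k|y_k)\ge2u_k\delta^2$, and $|x_k|\ge\delta$. The claim follows. ∎

*Completion of Lemma 5.4.* Let $\hat\zeta=N^{-1}\sum_iy_{J(i)}$, and condition on $y_j=y$. The contributions to $N\,\mathbb E[\hat\zeta_k\mid y_j=y]$ are as follows.

- Clients outside $\mathcal G_j$ contribute zero.
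- Uniform draws within $\mathcal G_j$ contribute $(1-\beta)y_k$ in total.
- The greedy choice of $j$ contributes at most $\beta\sqrt{2\ell}$ in absolute value, by the bound on the expected maximum of $\Delta$ absolute normals.
- Lemma A.2 applies to the greedy choice of each of the $\Delta$ neighbors.

Consequently,

$$N\,\big|\mathbb E[\hat\zeta_k\mid y_j=y]\big|\ge\beta\big(\delta^3\Delta h_k(y)-\sqrt{2\ell}\big).$$

The conditional expectations for different $j$ are orthogonal projections of $\hat\zeta_k$ onto mutually orthogonal spaces. Bessel's inequality and Lemma A.1 give, for large $\Delta$,

$$N\operatorname{Var}(\hat\zeta_k)\ge\beta^2\big(\delta^3\Delta\|h_k\|_2-\sqrt{2\ell}\big)^2\ge\beta^2\sqrt\Delta\,e^{-C\sqrt\ell}.$$

Coordinate reflections preserve all choices, so $\operatorname{Cov}(\hat\zeta)$ is diagonal. This proves (2) when $P=I$.

When $P=I-ee^\top$, Gaussian regression gives $\xi_j=Ly_j+w_je$. Here $L$ is a fixed matrix, and the scalar $w_j$ is independent of $y_j$, with some variance $\nu$. The choices do not depend on the $w_j$, so

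$$N\operatorname{Cov}(\zeta)=NL\operatorname{Cov}(\hat\zeta)L^\top+\Big(\frac1N\sum_j\mathbb Ec_j^2\Big)\nu ee^\top.$$

Since $\mathbb E[c_j\mid y_j]\ge\beta\Delta h_k(y_j)$, the factor in parentheses is also at least $\beta^2\sqrt\Delta e^{-C\sqrt\ell}$. Finally, $\Sigma=LL^\top+\nu ee^\top$, which proves (2). Proposition 5.3 then yields Theorem 5.5. ∎

## A.2. Proof of Theorem 5.6

**The wide-layer limit.** Let $A=\Sigma=I$. By the multivariate central limit theorem, the variables $(\|y_j\|^2-n)/\sqrt{2n}$ and $-\langle y_i,y_j\rangle/\sqrt n$ converge jointly to independent standard normals. This gives (3).

The Gram matrix of the $NT$ noise vectors, divided by $d$, converges to the identity in $L^1$. Hence, for any uniformly bounded random coefficients $\alpha_{tj}$,

$$\frac1d\,\mathbb E\Big\|\sum_{t,j}\alpha_{tj}\xi_j^t\Big\|^2-\mathbb E\sum_{t,j}\alpha_{tj}^2\longrightarrow0.\tag{7}$$

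Cross terms with a deterministic vector of squared norm $O(d)$ also vanish after division by $d$.

Since $J$ takes finitely many values, any sequence of rules has a subsequence along which $J$ and the array converge jointly. The load converges by boundedness, and the gain by uniform integrability. Equations (4) and (7) give $S\to N/(1-\tau+\tau H)$. For DecFus the whole sequence converges, because the limiting array has no ties.

For a never-averaged layer, a client's error contains exactly one noise vector from each round, with coefficient $\Phi_t$. So (7) also proves the last claim of Remark 3, for initial errors of squared norm $O(d)$.

**The load of DecFus.** We have $\mathbb Ec_j=1$. Pairs of choices involving a uniform draw contribute $O(1)$ to $\mathbb Ec_j^2$. Thus

$$\mathbb Ec_j^2=O(1)+\beta^2\sum_{i\ne i'}\Pr(F(i)=F(i')=j),\tag{8}$$

where the sum is over ordered pairs of neighbors of $j$.

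Client $i$ maximizes the independent standard normals $U_l=(a_l+\sqrt2g_{il})/\sqrt3$ over its neighbors. Define $U_l'$ similarly for $i'$. The pair $(U_j,U_j')$ has correlation $1/3$ and is independent of all the other scores. Those scores split into independent singletons and pairs with correlation $1/3$ or $2/3$.

Let $x,x'$ have standard normal upper-tail probabilities $u/\Delta$ and $v/\Delta$. Changing variables in the density of $(U_j,U_j')$, the probability in (8) equals

$$\frac3{\sqrt8\,\Delta^2}\iint_{(0,\Delta)^2}\exp\Big(\frac{x^2+x'^2}8-\frac{3(x-x')^2}{16}\Big)R(u,v)\,du\,dv.$$

Here $R(u,v)$ is the probability that all other scores of $i$ are below $x$ and all other scores of $i'$ are below $x'$.

For fixed $u,v$, a pair with correlation $1/3$ or $2/3$ exceeds both thresholds with probability $o(1/\Delta)$. Hence $R(u,v)\to e^{-u-v}$, uniformly over graphs. Mills' ratio gives $x-x'\to0$ and

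$$e^{x^2/2}\sim\frac{\Delta}{u\sqrt{4\pi\log\Delta}}.$$

For domination, note that

$$R(u,v)\le\big(1-\max(u,v)/\Delta\big)^{\Delta-1}\le e^{-(u+v)/4}.$$

For $u\le\sqrt\Delta$ we also have $e^{x^2/2}\le C\Delta/(u\sqrt{\log\Delta})$. The region $\max(u,v)>\sqrt\Delta$ contributes at most $e^{-\sqrt\Delta/4}$ to the probability. Dominated convergence now gives

$$\Pr(F(i)=F(i')=j)\sim\frac{3\,\Delta^{-3/2}}{\sqrt8\,(4\pi\log\Delta)^{1/4}}\Big(\int_0^\infty u^{-1/4}e^{-u}du\Big)^2.$$

The integral is $\Gamma(3/4)$. Summing the $\Delta(\Delta-1)$ terms of (8) and using $\beta\to\gamma$ proves the theorem. ∎

## A.3. Proof of Theorem 5.7

We use the standard fact that the expected maximum of $m$ independent standard normals lies between $\sqrt{2\log m}-C$ and $\sqrt{2\log m}$. Part 3 follows at once, since a uniform choice has mean gain zero.

### A.3.1. The Bound for Every Rule

Put $\pi_j=c_j/N$ and $\mathcal D=\mathbb E\sum_j\pi_j\log(N\pi_j)$. Jensen's inequality gives $0\le\mathcal D\le\log H$. The choosers' own terms $a_i$ contribute $O(1)$ to $G$. We bound the other two terms of (3).

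*Norm terms.* Let $\psi(a)=((a-1)^+)^2/2$, so that $\mathbb Ee^{\psi(a_j)}\le2$. The entropy inequality gives

$$\mathbb E\sum_j\pi_j\psi(a_j)\le\mathcal D+\mathbb E\log\Big(\frac1N\sum_je^{\psi(a_j)}\Big)\le\mathcal D+\log2.$$

Since $a^+\le1+\sqrt{2\psi(a)}$,

$$\mathbb E\sum_j\pi_ja_j^+\le\sqrt{2\mathcal D}+C.\tag{9}$$

*Inner-product terms.* For each $j$, maximize over nonempty sets $B$ of other clients to define

$$X_j=\max_B\Big(\frac{\sum_{i\in B}g_{ij}}{\sqrt{|B|}}-\sqrt{2|B|\log\frac{2eN}{|B|}}\Big)^+.$$

A union bound with $\binom Nb\le(eN/b)^b$ gives $\Pr(X_j>x)\le\sum_{b\ge1}2^{-b}e^{-x^2/2}$. Hence $\mathbb EX_j^2\le2$.

Apply this to $B=J^{-1}(j)\setminus\{j\}$. The function $b\sqrt{\log(2eN/b)}$ increases on $(0,N]$, so

$$\frac1N\sum_{i:J(i)\ne i}g_{iJ(i)}\le\sum_j\pi_j\sqrt{2\log(2e/\pi_j)}+\frac1N\sum_j\sqrt{c_j}\,X_j.$$

By Jensen and Cauchy–Schwarz, the expectation is at most $\sqrt{2(\log N-\mathcal D)}+C$. Together with (9), this yields $G\le\Psi(e^{\mathcal D})+C$, where the formula for $\Psi$ is extended to $[1,N]$. That function increases up to $N^{1/3}$ and decreases afterwards, which proves Part 1.

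### A.3.2. CapFus Attains the Bound

The cap gives $\sum_jc_j^2\le KN$, so $H\le K$. Since CapFus maximizes the total score, it suffices to construct one feasible assignment with the claimed gain.

Let $m=\lfloor N/(K+1)\rfloor$. Let $\mathcal S$ contain the $m$ clients with the largest $a_j$, and let $\mathcal B$ contain the first $Km$ other clients. At most $K$ clients remain, and none remain if $K=1$, since $N$ is even. Assign partners as follows.

1. Members of $\mathcal B$, in order, choose the available member of $\mathcal S$ with the largest $g_{ij}$. Each target has capacity $K$.
2. Members of $\mathcal S$ choose from $\mathcal B$ in the same way, with capacity one.
3. Remaining clients copy distinct members of $\mathcal B$, chosen without looking at $g$.

This assignment is feasible. Consider either of the first two steps, with $b$ choosers and $s\ge m$ targets. When $r$ choosers remain, at least $sr/b$ targets are available, and the current chooser's entries are independent of the available set. Its expected entry is therefore at least

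$$\sqrt{2\log m}-\sqrt{2\log(b/r)}-C.$$

The middle term averages to at most $\sqrt2$ over $r$. Dependence between the two steps does not affect these expectations. The entries in the third step have mean zero.

For the norm terms, each member of $\mathcal S$ is copied exactly $K$ times. Comparing $\mathcal S$ with the maxima of $m$ fixed disjoint groups of size $K+1$ gives

$$\mathbb E\sum_{j\in\mathcal S}a_j\ge m\big(\sqrt{2\log K}-C\big).$$

All other norm terms total at least $-3\sum_j|a_j|$. Consequently,

$$\sqrt3\,G\ge\frac{Km}N\sqrt{2\log K}+\frac{(K+1)m}N\,2\sqrt{\log m}-C.$$

Finally, $(K+1)m\ge N-K$, $m\ge N/(4K)$ and $K\le N^{1/3}$. These give $G\ge\Psi(K)-C$, proving Part 2. ∎
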